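# Stochastic Adaptive Control with Monotone Nonlinearities: Almost Sure Tracking Rates and Lower Bounds in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies adaptive tracking for the system $x_{t+1}=f(A^*x_t+B^*u_t)+w_{t+1}$. The map $f$ is known, monotone and Lipschitz, and the unknown matrices lie in a known compact convex set. The noise is a nondegenerate martingale difference sequence with bounded conditional moments of some order $\gamma>2$. The reference is the trajectory that a given Lipschitz design mechanism would generate from the true matrices, and it is assumed to forget its initial state exponentially.

Zhang, Wahlberg and Zhang (2026) bounded the averaged squared tracking error by a polynomial rate with exponent below $(\gamma-2)^2/(2\gamma(\gamma+2))$. We give a controller whose error is $O(\sqrt{\log\log t/t})$ almost surely for every $\gamma>2$. The mechanism need only stabilize the true plant. The map $f$ may be locally strongly monotone or, if $B^*$ has no zero row, componentwise with nonconstant components, such as ReLU.

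For locally strongly monotone $f$, the same controller attains $O(\log t/t)$ when the reference feedback is identifiable in closed loop, provided this feedback is affine or the noise has uniformly full support. For such $f$, Gaussian noise and any nonconstant analytic mechanism with jointly continuous parameter derivative, we prove that one of these two orders is the optimal almost sure rate. Optimality is over all causal controllers, at almost every parameter with an exponentially forgetting reference.

**Keywords:** Nonlinear stochastic systems, Adaptive tracking, Closed-loop identification, Fundamental limits.

## 1 INTRODUCTION

We study adaptive control of the stochastic system
$$x_{t+1}=f(A^*x_t+B^*u_t)+w_{t+1},\qquad t\ge0, \tag{1}$$
with state $x_t\in\mathbb R^n$, input $u_t\in\mathbb R^m$, noise $w_{t+1}$ and an arbitrary fixed initial state. The map $f$ is known, while $A^*$ and $B^*$ are not. Recurrent neural networks, saturated opinion dynamics and digital filters with overflow have this form.

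A design mechanism assigns a feedback law $\pi_\theta$ to each candidate parameter $\theta=[A,B]^\top$. An adaptive controller is judged by the time-averaged squared distance $J_t$ between its trajectory and the one that $\pi_{\theta^*}$ would generate under the same noise. Zhang, Wahlberg and Zhang (2026), cited below as ZWZ, proved that $J_t$ can be driven to zero almost surely. The bound in their Theorem 4 contains a term $t^{-2b}$ with
$$2b<\frac{(\gamma-2)^2}{2\gamma(\gamma+2)}<\frac12, \tag{2}$$
where $\gamma$ is the order of the noise moment. With four moments, this bound is slower than $t^{-1/12}$. We ask how fast $J_t$ can actually decay.

### 1.1 Related literature

For linear minimum-variance regulation, logarithmic cumulative error goes back to Lai and Wei (1987) and Guo (1995). In linear-quadratic control, models that agree in closed loop may require different feedback (Polderman, 1986). This forces square-root expected regret (Simchowitz and Foster, 2020). Almost sure square-root bounds with logarithmic factors appear in Faradonbeh et al. (2020) and Lu and Mo (2023). The former paper also obtains $O(\log^2t)$ under an identifiability condition.

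The closest work on classifying rates is Liu (2026a). It shows that controller identifiability separates logarithmic from square-root local minimax regret in structured linear-quadratic control. Liu (2026b) treats fixed parameter sets and partial observations. Both papers concern expected regret for linear plants with the quadratic-optimal design.

For nonlinear parameterizations, Muehlebach et al. (2025) prove square-root policy regret under an excitation assumption. Wang et al. (2025) obtain polylogarithmic regret over episodes when the optimal policy is exciting. They ask for a single-trajectory version, and for a method that otherwise falls back on the square-root rate. Li (2026) gives polynomial almost sure rates for minimum-variance control of general models that can be inverted for the input. To our knowledge, ZWZ give the best available tracking bound for (1) with a general design mechanism.

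### 1.2 Main contributions

There are three contributions. The upper bounds use the noise and Lipschitz conditions of Section 2 and the forgetting condition of ZWZ.

- **A rate independent of the moment order.** We obtain $J_t=O(\sqrt{\log\log t/t})$ almost surely for every $\gamma>2$. Unlike ZWZ, we do not require $\pi_\theta$ to stabilize the model $\theta$ when $\theta\ne\theta^*$, an interior true parameter, or bounded noise when a Lipschitz $f$ is bounded. ReLU and hard saturation are covered if $B^*$ has no zero row.

- **A faster rate with the same controller.** The error is $O(\log t/t)$ if $f$ is locally strongly monotone, the controller is identifiable (Definition 1), and either $\pi_{\theta^*}$ is affine or the noise has uniformly full support. The controller is not told whether these conditions hold.

- **Almost sure lower bounds.** For Gaussian noise and continuously differentiable mechanisms, we give conditions under which no causal controller improves these orders on a parameter set of positive measure. If the mechanism is also analytic and nonconstant, and $f$ is locally strongly monotone, the upper and lower bounds match almost everywhere, including the iterated logarithm.

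Section 2 formulates the problem, and Section 3 treats estimation. Section 4 contains the controller and the upper and lower bounds. Section 5 gives two applications, and Section 6 concludes. All proofs are in the appendices.

**Notations.** The norm $\|\cdot\|$ and the inner product $\langle\cdot,\cdot\rangle$ are Euclidean for vectors and Frobenius for matrices. We write $\theta^*=[A^*,B^*]^\top$, $\Delta=[\Delta_A,\Delta_B]^\top$ and $\phi_t=[x_t;u_t]\in\mathbb R^{n+m}$. Positive constants $c,C$ may change from line to line. Constants in almost sure $O(\cdot)$ statements may depend on the sample path.

**Regularity of Functions.** The map $f$ is *monotone* if $\langle z-z',f(z)-f(z')\rangle\ge0$ for all $z,z'$. It is *locally strongly monotone* if, on each bounded set, this product is at least $\alpha\|z-z'\|^2$ for some $\alpha>0$.

## 2 Preliminaries and Problem Formulation

At each time $t$, the controller may use a standard Gaussian vector $v_t\in\mathbb R^m$, drawn independently of $w_1,\dots,w_t,v_0,\dots,v_{t-1}$. Let $\mathcal F_t=\sigma(w_1,\dots,w_t,v_0,\dots,v_t)$.

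**Assumption 1.** The map $f$ is monotone and $\beta$-Lipschitz, and at least one of the following holds:

- (a) $f$ is locally strongly monotone;
- (b) $f(z)=(f_1(z_1),\dots,f_n(z_n))^\top$, no $f_i$ is constant, and $B^*$ has no zero row.

**Assumption 2.** There are constants $\gamma>2$ and $\kappa,\sigma>0$ such that, for all $t$,
$$\mathbb E[w_{t+1}\mid\mathcal F_t]=0,\qquad \mathbb E[\|w_{t+1}\|^\gamma\mid\mathcal F_t]\le\kappa,\qquad \mathbb E[w_{t+1}w_{t+1}^\top\mid\mathcal F_t]\ge\sigma I.$$

The controller uses none of these constants.

**Remark 1.** Theorems 1–4 also cover two variants allowed by ZWZ.

First, $\kappa$ may be an almost surely finite random variable. One stops the sums in the proofs when the conditional moment first exceeds a given integer, and takes the union over the integers.

Second, if $f$ and the noise are bounded and (a) holds, local Lipschitz continuity suffices. One then draws $v_t$ uniformly from the unit ball, which does not affect case (a) of Lemma 3. All signals are bounded, Lemma 4 is immediate, and the remaining arguments use $\beta$ only on bounded sets.

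### 2.1 Examples

**Example 1 (Strictly increasing activations).** The identity, leaky ReLU, $\tanh$ and the sigmoid satisfy Assumption 1(a). Gaussian noise is allowed for all four.

**Example 2 (Activations with flat regions).** ReLU, hard saturation and dead zones are not locally strongly monotone, so ZWZ exclude them. They satisfy Assumption 1(b) whenever each coordinate receives some input.

### 2.2 Problem formulation

We measure the distance between two feedback laws by
$$d(\theta,\theta')=\sup_x\frac{\|\pi_\theta(x)-\pi_{\theta'}(x)\|}{1+\|x\|}.$$

**Assumption 3.** The parameter $\theta^*$ belongs to a known compact convex set $\Theta$. For all $\theta,\theta'\in\Theta$ and all $x,x'$,
$$\|\pi_\theta(x)-\pi_\theta(x')\|\le L\|x-x'\|,\qquad d(\theta,\theta')\le L_1\|\theta-\theta'\|. \tag{3}$$

Put $F(x)=f(A^*x+B^*\pi_{\theta^*}(x))$. The reference trajectory is
$$x^*_{t+1}=F(x_t^*)+w_{t+1},\qquad x_0^*=x_0,\qquad u_t^*=\pi_{\theta^*}(x_t^*). \tag{4}$$
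The average tracking error and the cumulative control error are
$$J_t=\frac1t\sum_{\tau=0}^t\big(\|x_\tau-x_\tau^*\|^2+\|u_\tau-u_\tau^*\|^2\big),\qquad \mathcal R_t(\theta)=\sum_{\tau=0}^t\|u_\tau-\pi_\theta(x_\tau)\|^2. \tag{5}$$
We write $\mathcal R_t=\mathcal R_t(\theta^*)$ and $e_t=u_t-\pi_{\theta^*}(x_t)$.

**Problem 1.** Estimate $\theta^*$ from occasional closed-loop experiments, with an error controlled by the length of the experiment rather than by the elapsed time.

**Problem 2.** Design a stabilizing adaptive controller for which $J_t$ has the smallest possible almost sure order.

## 3 Parameter estimation

### 3.1 Parameter estimation algorithm

A *block* is an interval $\mathcal I=\{s,\dots,s+N-1\}$ on which a single parameter $\vartheta\in\Theta$ is used. Its start, length, type and parameter are decided from the observations available at time $s$, before $v_s$ is drawn. In a *probing block*, $u_t=\pi_\vartheta(x_t)+v_t$. In any other block, $u_t=\pi_\vartheta(x_t)$.

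We use a weighted form of the monotone estimating equation of Juditsky and Nemirovski (2019). See Foster et al. (2020) for related estimators for dynamical systems.

**Algorithm 1 (Block estimator).** Let $\omega(\phi)=(1+\|\phi\|^2)^{-1}$ and
$$g_{\mathcal I}(\theta)=\frac1N\sum_{t\in\mathcal I}\omega(\phi_t)\,\phi_t\,[f(\theta^\top\phi_t)-x_{t+1}]^\top .$$
For a nonempty compact convex set $\mathcal K\subset\Theta$, let $\operatorname{Est}(\mathcal I,\mathcal K)$ be the least-norm $\theta\in\mathcal K$ such that
$$\langle g_{\mathcal I}(\theta),\theta'-\theta\rangle\ge0\quad\text{for all }\theta'\in\mathcal K. \tag{6}$$

Since $g_{\mathcal I}$ is continuous and monotone, the solutions of (6) form a nonempty compact convex set (Facchinei and Pang, 2003, Chapter 2). For componentwise $f$, (6) is the optimality condition of a convex program.

Define
$$H_{\mathcal I}(\theta,\theta')=\langle\theta-\theta',g_{\mathcal I}(\theta)-g_{\mathcal I}(\theta')\rangle,\qquad S_{\mathcal I}=\sum_{t\in\mathcal I}\omega(\phi_t)\phi_tw_{t+1}^\top .$$
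We have $g_{\mathcal I}(\theta^*)=-S_{\mathcal I}/N$. Hence, if $\theta^*\in\mathcal K$, the estimate $\theta=\operatorname{Est}(\mathcal I,\mathcal K)$ satisfies
$$H_{\mathcal I}(\theta,\theta^*)\le\langle\theta-\theta^*,S_{\mathcal I}\rangle/N. \tag{7}$$

### 3.2 Convergence analysis

A countable family of blocks $\mathcal I_i$ is *admissible* if their lengths $N_i\ge4$ are deterministic and $\sum_i(\log N_i)^{-2}<\infty$. Starting times may be random, and some blocks may never be carried out.

**Theorem 1.** *Let Assumptions 1–3 hold, and consider an admissible family of probing blocks. For every $R>0$ there is a constant $C_R$ with the following property. Almost surely, all but finitely many of the blocks with $\sum_{t\in\mathcal I_i}\|\phi_t\|^2\le RN_i$ satisfy*
$$\|\operatorname{Est}(\mathcal I_i,\Theta)-\theta^*\|^2\le C_R\,\frac{\log\log N_i}{N_i}. \tag{8}$$

The proof is in Appendix A. The energy condition can be checked from the data, and no stability is required between blocks.

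## 4 Nonlinear Adaptive Control

**Adaptive Control Law.** The controller works in epochs. It runs a long probing block only when the preceding unprobed data do not determine the feedback law accurately enough. If a probing block has excessive energy, it restarts with another candidate parameter.

Occasional probing is an idea of Lai and Wei (1987). Searching a dense list of controllers is an idea of Mårtensson (1985).

**Algorithm 2 (Adaptive controller).**

*Initialization.* Choose a sequence $\{\vartheta_j\}_{j\ge1}\subset\Theta$ whose every tail is dense in $\Theta$. Set $j=1$ and $\varepsilon_k=\sqrt{2^{-k}\log k}$.

*For the epochs $k=4,5,\dots$, perform the following steps.*

1. **Restart or certify.**
   - If $k=4$ or epoch $k-1$ was rejected, set $\hat\theta=\vartheta_j$. Apply $\pi_{\hat\theta}$ for $k+\lceil j\log(2+\|x\|)\rceil$ steps, where $x$ is the current state. The epoch is *uncertified*.
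   - Otherwise, let $\mathcal I$ be the tracking block of epoch $k-1$. Using the latest $\mathcal B$ and $r$ from Step 2, compute
   $$\check\theta=\operatorname{Est}(\mathcal I,\mathcal B),\qquad \mathcal C=\{\theta\in\mathcal B:H_{\mathcal I}(\theta,\check\theta)\le\sqrt r\,\varepsilon_k\}. \tag{9}$$
   The epoch is *certified* if $d(\theta,\check\theta)^2\le\varepsilon_k$ for all $\theta\in\mathcal C$, and uncertified otherwise.

2. **Probe.** In an uncertified epoch, set $N=\lceil2^k\varepsilon_k\rceil$. In a certified epoch, set $N=k$ if $k$ is a power of two, and skip this step otherwise. Run a probing block $\mathcal I'$ of length $N$ with parameter $\hat\theta$.
   - If $\sum_{t\in\mathcal I'}\|\phi_t\|^2>jN$, *reject* the epoch, increase $j$ by one and go to the next epoch.
   - Otherwise, set
   $$\bar\theta=\operatorname{Est}(\mathcal I',\Theta),\qquad r=N^{-1/4},\qquad \mathcal B=\{\theta\in\Theta:\|\theta-\bar\theta\|\le r\}.$$

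3. **Track.** Set $\hat\theta=\check\theta$ if the epoch is certified, and $\hat\theta=\bar\theta$ otherwise. Apply $\pi_{\hat\theta}$ on a *tracking block* of length $2^k$.

Let $\hat\theta_t$ denote the parameter in use at time $t$.

**Remark 2.** The certification test may require nonconvex optimization. Theorems 2 and 3 hold, with the same proofs, if the test is omitted and every epoch is declared uncertified.

### 4.1 Adaptive stabilization

The stability condition concerns only the true noise-free loop.

**Assumption 4.** For some integer $\ell\ge1$ and some $C_F$, the $\ell$-fold iterate of $F$ satisfies $\|F^\ell(x)\|\le\frac12\|x\|+C_F$ for all $x$.

**Theorem 2.** *Under Assumptions 1–4, Algorithm 2 has the following properties almost surely.*

- *(i) Only finitely many epochs are rejected, and $\hat\theta_t\to\theta^*$.*
- *(ii) For every $q\ge1$, $\sum_{\tau\le t}\|\phi_\tau\|^q=O\big(t+\sum_{\tau\le t}\|w_\tau\|^q\big)$.*
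- *(iii) $\mathcal R_t=O(\sqrt{t\log\log t})$.*

The proof is in Appendix B. The bound in (ii) is $O(t)$ for $q<\gamma$. It is also $O(t)$ for $q=\gamma$ whenever $\sum_{\tau\le t}\|w_\tau\|^\gamma=O(t)$. This property holds for i.i.d. noise and is used in the stability proof of ZWZ.

### 4.2 Adaptive tracking

Let $\Phi_{s,t}(x)$ be the state at time $t$ of the recursion (4) started from $x$ at time $s$.

**Assumption 5.** There are $M_0>0$ and $\rho_0\in(0,1)$ such that, almost surely, for all $s\le t$ and all $x,x'$,
$$\|\Phi_{s,t}(x)-\Phi_{s,t}(x')\|\le M_0\rho_0^{t-s}\|x-x'\|.$$

This follows from Assumption 5 of ZWZ by applying it to shifted noise sequences and rational initial states, and then using continuity.

**Lemma 1.** *Under Assumptions 1 and 3, each of the following implies Assumption 4:*

- *(i) $f$ is bounded;*
- *(ii) the true loop is finite-gain $L_q$-stable for some $q\ge1$, in the sense that (4) satisfies $\sum_{\tau=1}^t\|x^*_\tau\|^q\le C\sum_{\tau=1}^t\|w_\tau\|^q+b(x_0)$ for all $t$, all $x_0$ and all sequences $\{w_\tau\}$;*
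- *(iii) Assumption 5 holds.*

The proof is in Appendix G.

**Theorem 3.** *Under Assumptions 1–3 and 5, Algorithm 2 gives*
$$J_t=O\Big(\sqrt{\frac{\log\log t}{t}}\Big)\quad\text{a.s.} \tag{10}$$

The proof is in Appendix C. In view of Remark 1, (10) holds for every system covered by Theorem 4 of ZWZ. By (2), it improves their bound by a positive power of $t$ for every $\gamma$.

A faster rate is possible when the reference loop reveals its own feedback law. Put $\varphi_\theta(x)=[x;\pi_\theta(x)]$, and let $\Pi_\theta$ be the orthogonal projector onto the span of $\{\varphi_\theta(x):x\in\mathbb R^n\}$. Call $\Delta$ *invisible at $\theta$* if $\Pi_\theta\Delta=0$. The plants $\theta$ and $\theta+\Delta$ then behave identically under $\pi_\theta$.

The next definition adapts the linear-quadratic conditions of Faradonbeh et al. (2020) and Liu (2026a).

**Definition 1.** The controller is *identifiable* at $\theta^*$ if, for some $C$ and all $\theta\in\Theta$ near $\theta^*$,
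$$d(\theta,\theta^*)\le C\|\Pi_{\theta^*}(\theta-\theta^*)\|. \tag{11}$$

Condition (11) is automatic when $\Pi_{\theta^*}=I$. For a single input, this covers every feedback that is not a linear function of $x$.

We say that the noise has *uniformly full support* if, for each open ball $U$, there is $p_U>0$ with $\mathbb P(w_{t+1}\in U\mid\mathcal F_t)\ge p_U$ for all $t$.

**Theorem 4.** *Let Assumption 1 hold with alternative (a), and let Assumptions 2–4 hold. Suppose that the controller is identifiable at $\theta^*$, and that either $\pi_{\theta^*}$ is affine or the noise has uniformly full support. Then, almost surely, Algorithm 2 probes at only $O(\log t)$ of the first $t$ steps, and $\mathcal R_t=O(\log t)$. If Assumption 5 also holds, then*
$$J_t=O\Big(\frac{\log t}{t}\Big)\quad\text{a.s.} \tag{12}$$

The proof is in Appendix D.

### 4.3 Optimality of the rates

A *causal controller* chooses $u_t$ as a measurable function of $x_0,\dots,x_t$ and a random seed independent of the noise. It may depend on $f$, $\Theta$, the mechanism and the noise law, but not on $\theta^*$.

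**Assumption 6.** The noise is i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma>0$, and $\Theta$ has nonempty interior. The derivative $D\pi_\theta(x)$ with respect to $\theta$ exists and is jointly continuous on $\operatorname{int}\Theta\times\mathbb R^n$.

Define two subsets of $\operatorname{int}\Theta$:

- $\theta\in\mathcal O_1$ if $D\pi_\theta(x)\ne0$ for some $x$;
- $\theta\in\mathcal O_2$ if the rank of $\Pi_\cdot$ is constant near $\theta$, and $D\pi_\theta(x)[\Delta]\ne0$ for some $x$ and some $\Delta$ invisible at $\theta$.

**Theorem 5.** *Let $f$ be Lipschitz, and let Assumptions 3 and 6 hold. Fix any causal controller. For Lebesgue-almost every $\theta^*$ at which Assumption 4 holds, almost surely,*
$$\limsup_{t\to\infty}\frac{\mathcal R_t}{\log t}>0\ \text{ if }\theta^*\in\mathcal O_1,\qquad \limsup_{t\to\infty}\frac{\mathcal R_t}{\sqrt{t\log\log t}}>0\ \text{ if }\theta^*\in\mathcal O_2 .$$
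*Both statements also hold with $tJ_t$ in place of $\mathcal R_t$.*

The proof is in Appendix E. It perturbs the plant along invisible directions, as in Simchowitz and Foster (2020). As in the coding bounds of Rissanen (1986), a null set must be excluded: the fixed controller $\pi_{\theta_0}$ has zero error when $\theta^*=\theta_0$.

**Corollary 1.** *Let Assumption 1 hold with alternative (a), and let Assumptions 3 and 6 hold. Suppose that $\theta\mapsto\pi_\theta(x)$ is real analytic on $\operatorname{int}\Theta$ for every $x$, and nonconstant for some $x$. Then $\mathcal O_2$ has either full or zero measure in $\Theta$. Put*
$$\psi_t=\begin{cases}\sqrt{\log\log t/t},&\text{if $\mathcal O_2$ has full measure},\\ \log t/t,&\text{if $\mathcal O_2$ has measure zero}.\end{cases}$$

- *(i) For almost every $\theta^*$ satisfying Assumption 5, Algorithm 2 gives $\limsup_tJ_t/\psi_t<\infty$ a.s.*
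- *(ii) Every causal controller has $\limsup_tJ_t/\psi_t>0$ a.s., for almost every such $\theta^*$.*

The proof is in Appendix F. Within this class, the optimal order is determined by the design mechanism and does not depend on $f$.

## 5 Applications

### 5.1 Pinning control in opinion dynamics

Let $f=a\tanh$ with $a>0$, and let $m=1$. Consider a constant pinning input $\pi_\theta(x)\equiv\nu(\theta)$, of the kind used in Section 5.1 of ZWZ. Assume that $\nu$ is Lipschitz and $\nu(\theta^*)\ne0$.

The feedback is affine, $\Pi_{\theta^*}=I$, and $f$ is bounded. Theorem 4 therefore gives $\mathcal R_t=O(\log t)$ for any noise satisfying Assumption 2, even in a multistable network. If the operator norm of $aA^*$ is below one, Assumption 5 holds and (12) follows.

### 5.2 A recurrent unit exhibiting both rates

Take $n=m=1$, $f(z)=\max(z,z/2)$ and Gaussian noise. For $\theta=(a,b)\in[1.1,1.5]\times[1,2]$, let
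$$\pi_\theta(x)=-\lambda ax/b,\qquad \tfrac12\le\lambda\le1 .$$
The closed-loop map $x\mapsto f((1-\lambda)ax)$ is a $\frac34$-contraction fixing zero. All assumptions of ZWZ thus hold at interior parameters.

The invisible directions are the multiples of $\Delta=(\lambda a/b,1)$, and
$$D\pi_\theta(x)[\Delta]=\lambda(1-\lambda)ax/b^2 .$$
For $\lambda<1$, the optimal order is $\sqrt{\log\log t/t}$. Hence (10) cannot be improved under the assumptions of ZWZ. By Theorems 3 and 5, the same order is optimal when $f$ is replaced by ReLU.

For the leaky unit with $\lambda=1$, the optimal order is $\log t/t$, although the reference loop does not identify $(a,b)$. Adding a nonzero constant to the feedback makes $\Pi_\theta=I$, and then gives this order for every $\lambda$.

## 6 Conclusions

Under assumptions weaker than those of ZWZ, one controller stabilizes (1), identifies its parameter and tracks at the rate $\sqrt{\log\log t/t}$. It attains $\log t/t$ under the conditions of Theorem 4. In the Gaussian and analytic setting of Corollary 1, its order is optimal at almost every parameter with a contracting reference loop.

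The results are asymptotic and do not bound the transient caused by restarts. The estimator stores a block of data, whereas that of ZWZ is recursive. Recursive implementations, exact constants and rates at exceptional parameters are left open.

## A Proof of Theorem 1

Besides the Azuma–Hoeffding inequality, we use three martingale facts.

- **(M1)** If martingale differences $D_t$ satisfy $\mathbb E\|D_t\|^p\le1$ for some $p>1$, then $\mathbb E\|\sum_{t=1}^ND_t\|^p\le CN^{\max(1,p/2)}$. This follows from Burkholder's inequality (Hall and Heyde, 1980, Theorem 2.10).
- **(M2)** If adapted variables $\xi_k\ge0$ have uniformly bounded conditional $p$th moments for some $p>1$, then $\sum_{k\le K}\xi_k=O(K)$ a.s. This follows from Chow's strong law (ibid., Theorem 2.18).
- **(M3)** Let $M$ be a real square-integrable martingale with $M_0=0$, total quadratic variation $[M]$ and predictable quadratic variation $\langle M\rangle$. For $x,y>0$,
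$$\mathbb P\big(|M_N|\ge x,\ [M]_N+\langle M\rangle_N\le y\big)\le2e^{-x^2/(2y)}$$
(Bercu and Touati, 2008, Theorem 2.1).

Put $\zeta_t=1+\|v_t\|+\|w_{t+1}\|$.

**Lemma 2.** *There is a deterministic $C$ such that, almost surely, all but finitely many blocks of an admissible family satisfy*
$$\sum_{t\in\mathcal I}\zeta_t^2\le CN,\qquad \|S_{\mathcal I}\|\le C\sqrt{N\log\log N}. \tag{A.1}$$

**Proof.** Let $\mathcal G_t=\mathcal F_{t-1}\vee\sigma(w_t)$. Blocks start at $\mathcal G$-stopping times, $\zeta_t$ is $\mathcal G_{t+1}$-measurable, and $\mathbb E[\zeta_t^\gamma\mid\mathcal G_t]\le C$. Apply (M1) with $p=\gamma/2$ to $\zeta_t^2-\mathbb E[\zeta_t^2\mid\mathcal G_t]$. By Markov's inequality, the first bound fails with probability $O(N^{-c})$.

Since $\omega(\phi)\|\phi\|\le1$, the first bound implies $[M]_N+\langle M\rangle_N\le C'N$ for each entry $M$ of $S_{\mathcal I}$. Apply (M3) with $y=C'N$ and $x^2=4y\log\log N$. The second bound then fails with probability $O((\log N)^{-2})$. The Borel–Cantelli lemma completes the proof. ∎

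Define the nonnegative function
$$h(\Delta,\phi)=\omega(\phi)\big\langle\Delta^\top\phi,\ f((\theta^*+\Delta)^\top\phi)-f(\theta^{*\top}\phi)\big\rangle .$$
Then $H_{\mathcal I}(\theta^*+\Delta,\theta^*)=N^{-1}\sum_{t\in\mathcal I}h(\Delta,\phi_t)$.

**Lemma 3.** *For each $R$ there are $R',r_0,c>0$ with the following property. If $t-1$ and $t$ lie in the same probing block and $\|\phi_{t-1}\|^2\le2R$, then*
$$\mathbb E\big[h(\Delta,\phi_t)\mathbf 1\{\|\phi_t\|\le R'\}\mid\mathcal F_{t-1}\big]\ge c\|\Delta\|^2\quad\text{for }\|\Delta\|\le r_0 .$$

**Proof.** *Averaging over the noise.* Write $x_t=y+w_t$, where $y$ is $\mathcal F_{t-1}$-measurable and bounded in terms of $R$. For $a\in\mathbb R^n$ and $a_0\in\mathbb R$,
$$\mathbb E[(a^\top x_t+a_0)^2\mid\mathcal F_{t-1}]\ge(a^\top y+a_0)^2+\sigma\|a\|^2\ge2c(\|a\|^2+a_0^2).$$
The event $\{\|x_t\|>R_1\}$ contributes at most $CR_1^{2-\gamma}(\|a\|^2+a_0^2)$. For a sufficiently large $R_1$, therefore,
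$$\mathbb E\big[(a^\top x_t+a_0)^2\mathbf 1\{\|x_t\|\le R_1\}\mid\mathcal F_{t-1}\big]\ge c(\|a\|^2+a_0^2). \tag{A.2}$$
This step does not use probing.

*Averaging over the probe.* Fix $\|x\|\le R_1$, and put $u=\pi_\vartheta(x)$ and $\phi=[x;u+v]$. By (3), $u$ is bounded uniformly in $\vartheta\in\Theta$. We claim that, for suitable $R'$ and $r_0$,
$$\mathbb E_v\big[h(\Delta,\phi)\mathbf 1\{\|\phi\|\le R'\}\big]\ge c\big(\|\Delta_Ax+\Delta_Bu\|^2+\|\Delta_B\|^2\big). \tag{A.3}$$

In case (a), take $r_0=1$ and restrict the integral to $\|v\|\le1$. There $h\ge c\|\Delta^\top\phi\|^2$, and (A.3) follows from the rotational symmetry of $v$.

In case (b), let $r_0$ be half the smallest row norm of $B^*$. Let $z_i(v)$ and $\delta_i(v)$ be the $i$th entries of $\theta^{*\top}\phi$ and $\Delta^\top\phi$. Absolute continuity of $f_i$ gives
$$h(\Delta,\phi)=\omega(\phi)\sum_i\int_0^1\delta_i(v)^2f_i'\big(z_i(v)+s\delta_i(v)\big)\,ds,$$
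where $f_i'\ge0$ is a Borel version of the derivative. Since $f_i$ is nonconstant, $f_i'\ge c$ on a bounded set $D_i$ of positive measure.

For fixed $i$ and $s$, write $z_i(v)+s\delta_i(v)=b_0+b^\top v$. Then $|b_0|\le C$ and $r_0\le\|b\|\le C$. Let $Y$ be the set of $v$ for which $b_0+b^\top v\in D_i$ and the component of $v$ orthogonal to $b$ has norm at most one. This set lies in a fixed ball and has Lebesgue measure at least $c$.

For an affine function whose coefficient vector has norm one, the part of this ball where its modulus is below $\tau$ has measure $O(\tau)$, uniformly in the function. Consequently,
$$\int_Y\delta_i(v)^2\,dv\ge c\big(\delta_i(0)^2+\|\nabla\delta_i\|^2\big).$$
On the ball, $\phi$ is bounded, and both $\omega(\phi)$ and the Gaussian density are bounded below. Integrating over $s$ and summing over $i$ proves (A.3).

Since $u$ is bounded, the right side of (A.3) is at least $c(\|\Delta_Ax\|^2+\|\Delta_B\|^2)$. Averaging over $x_t$ with (A.2) proves the lemma. ∎

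**Proof of Theorem 1.** Let $c$ be the constant of Lemma 3, and let $C$ be that of Lemma 2. For a block of length $N$, put
$$\bar r=9(C/c)\sqrt{\log\log N/N},$$
which is below $r_0$ for large $N$. Let $\tilde h=h\,\mathbf 1\{\|\phi\|\le R'\}$. On the sphere $\|\Delta\|=\bar r$,
$$0\le\tilde h\le\beta\bar r^2,\qquad|\tilde h(\Delta,\phi)-\tilde h(\Delta',\phi)|\le2\beta\bar r\|\Delta-\Delta'\| .$$

Choose a net of this sphere with mesh $c\bar r/(32\beta)$. Its cardinality can be taken independent of $N$. At each net point, sum $\tilde h(\Delta,\phi_t)-\mathbb E[\tilde h(\Delta,\phi_t)\mid\mathcal F_{t-1}]$ over the block, omitting its first time. By Azuma–Hoeffding, this sum exceeds $-cN\bar r^2/16$ except with probability $e^{-c'N}$. These probabilities are summable over the family.

Under the energy condition, at least $N/2-1\ge N/4$ of the summed times satisfy $\|\phi_{t-1}\|^2\le2R$. Thus, for all but finitely many such blocks, on the whole sphere,
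$$H_{\mathcal I}(\theta^*+\Delta,\theta^*)\ge c\bar r^2\big(\tfrac14-\tfrac1{16}-\tfrac1{16}\big)=c\bar r^2/8 .$$

Suppose that the estimation error $\tilde\theta$ has norm at least $\bar r$, and put $s=\bar r/\|\tilde\theta\|\le1$. Monotonicity of $f$ gives $h(s\tilde\theta,\phi)\le s\,h(\tilde\theta,\phi)$. By (7) and (A.1),
$$c\bar r^2/8\le sH_{\mathcal I}(\theta^*+\tilde\theta,\theta^*)\le\bar r\|S_{\mathcal I}\|/N\le c\bar r^2/9 .$$
This contradiction proves (8). ∎

## B Proof of Theorem 2

**Lemma 4.** *Let $f$ be Lipschitz, and let Assumptions 3 and 4 hold. There are $\epsilon_0>0$, $C_0\ge1$ and $\rho\in(0,1)$ with the following property. If $\|e_\tau\|\le\epsilon_0(1+\|x_\tau\|)+a_\tau$ with $a_\tau\ge0$ for $s\le\tau<t$, then*
$$\|x_t\|\le C_0\rho^{t-s}\|x_s\|+C_0\sum_{\tau=s}^{t-1}\rho^{t-1-\tau}(1+a_\tau+\|w_{\tau+1}\|). \tag{B.1}$$

**Proof.** Put $z_\tau=1+a_\tau+\|w_{\tau+1}\|$. For $\epsilon_0\le1$,
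$$\|x_{\tau+1}-F(x_\tau)\|\le C(\epsilon_0\|x_\tau\|+z_\tau).$$
Since $F$ is Lipschitz, induction over $i\le\ell$ gives
$$\|x_{s+i}\|\le C\Big(\|x_s\|+\sum_{\tau=s}^{s+i-1}z_\tau\Big),\qquad \|x_{s+\ell}-F^\ell(x_s)\|\le C\epsilon_0\|x_s\|+C\sum_{\tau=s}^{s+\ell-1}z_\tau,$$
with $C$ independent of $\epsilon_0$. Choose $\epsilon_0$ so that $C\epsilon_0\le1/4$. Assumption 4 then yields
$$\|x_{s+\ell}\|\le\tfrac34\|x_s\|+C\sum_{\tau=s}^{s+\ell-1}z_\tau .$$
Iteration proves (B.1) with $\rho=(3/4)^{1/\ell}$. ∎

**Proof of Theorem 2.** Call $\theta$ *safe* if $L_1\|\theta-\theta^*\|\le\epsilon_0$. While a safe parameter is in use, Lemma 4 applies with $a_\tau=\|v_\tau\|$.

Every block of epoch $k$ has length at least $k$. The probing and tracking blocks form an admissible family. Indeed, $\log N$ is of order $k$ for the long probing blocks and the tracking blocks, and the short probing blocks have lengths $2^i$.

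For a block starting at $s$, put $Z=\sum_{t\in\mathcal I}\rho^{s+N-1-t}\zeta_t$. Its length is known at its start, so Minkowski's inequality gives $\mathbb EZ^\gamma\le C$. An epoch has at most three blocks, and $\sum_kk^{-\gamma/2}<\infty$. Hence, almost surely, $Z\le\sqrt k$ for every block of every sufficiently late epoch.

Fix a path on which this holds, together with Lemma 2 and Theorem 1 for all integers $R$. A late block with a safe parameter satisfies
$$\|x_{s+N}\|\le C_0\rho^N\|x_s\|+C_0\sqrt k. \tag{B.2}$$
If it is a probing or tracking block, then (B.1), Young's convolution inequality and (A.1) also give
$$\sum_{t\in\mathcal I}\big(1+\|\phi_t\|^2+\|v_t\|^2\big)\le C(\|x_s\|^2+N). \tag{B.3}$$

*Step 1: finitely many rejections.* Suppose that there are infinitely many. Then there are arbitrarily late epochs $k_0$ that restart at a safe $\vartheta_j$, with $j$ arbitrarily large. Once $j\log(1/\rho)\ge1$, the length of the restart block ensures $\rho^N\|x_s\|\le1$. By (B.2), that block ends with $\|x\|\le2C_0\sqrt{k_0}$.

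We show by induction that every subsequent block has a safe parameter, starts with $\|x_s\|\le2C_0\sqrt k$, and causes no rejection.

- The bound on the starting state propagates by (B.2), once $2C_0\rho^{k_0}\le1$.
- Since $N\ge k$, (B.3) bounds the energy of each probing block by $R_*N$, where the integer $R_*$ does not depend on $j$ or $k_0$. The block is therefore accepted when $j\ge R_*$.
- For large $k_0$, Theorem 1 with $R=R_*$ gives $\|\bar\theta-\theta^*\|\le r\le k_0^{-1/4}$. Every point of the new set $\mathcal B$ is then safe, and each newly selected parameter belongs to such a set.

Thus no further rejection occurs, a contradiction.

*Step 2: consistency and stability.* The counter $j$ has a final value, and Theorem 1 applies with $R$ equal to that value. Hence $\theta^*\in\mathcal B$ in all late epochs. Probing occurs whenever $k$ is a power of two, so $r\to0$. This proves (i).

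All late parameters are therefore safe. Property (ii) follows from (B.1), Young's inequality and $\sum_{\tau\le t}\|v_\tau\|^q=O(t)$.

Iterating (B.2) shows that the blocks of epoch $k$ start at states of size $O(\sqrt k)$. By (B.3), all late blocks satisfy
$$\sum_{t\in\mathcal I}\big(1+\|\phi_t\|^2+\|v_t\|^2\big)=O(N). \tag{B.4}$$

*Step 3: control error.* Let $d_k=d(\hat\theta,\theta^*)$ for the parameter of the $k$th tracking block. In a late uncertified epoch, Theorem 1 gives
$$d_k^2=O\Big(\frac{\log k}{2^k\varepsilon_k}\Big)=O(\varepsilon_k).$$
In every late epoch, (7) and (A.1) show that the quantities in (9) satisfy
$$H_{\mathcal I}(\theta^*,\check\theta)\le2r\|S_{\mathcal I}\|/2^{k-1}\le Cr\varepsilon_k\le\sqrt r\,\varepsilon_k .$$
Thus $\theta^*\in\mathcal C$, and certification implies $d_k^2\le\varepsilon_k$. In either case,
$$d_k^2=O(\varepsilon_k). \tag{B.5}$$

By (B.4), a probing block contributes $O(N)$ to $\mathcal R_t$, and a tracking block contributes $O(2^kd_k^2)$. Epoch $k$ therefore contributes $O(\sqrt{2^k\log k})$. A time $t$ in a late epoch $K$ satisfies $t\ge2^{K-1}$. Summing over $k\le K$ proves (iii). ∎

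## C Proof of Theorem 3

We have the telescoping identity
$$x_t-x_t^*=\sum_{s=0}^{t-1}\big[\Phi_{s+1,t}(x_{s+1})-\Phi_{s+1,t}(F(x_s)+w_{s+1})\big].$$
The two arguments in the $s$th term differ by at most $\beta\|B^*\|\|e_s\|$. By Assumption 5,
$$\|x_t-x_t^*\|\le C\sum_{s<t}\rho_0^{t-1-s}\|e_s\| .$$
Moreover, $\|u_t-u_t^*\|\le\|e_t\|+L\|x_t-x_t^*\|$. Young's inequality gives
$$tJ_t\le C\mathcal R_t. \tag{C.1}$$
Lemma 1(iii) and Theorem 2(iii) complete the proof. ∎

## D Proof of Theorem 4

Write $\Pi=\Pi_{\theta^*}$ and $\varphi=\varphi_{\theta^*}$. Let $\mathcal I_k$ be the $k$th tracking block, and put $H_k=H_{\mathcal I_k}$ and $S_k=S_{\mathcal I_k}$. In pathwise inequalities below, constants may depend on the path but not on $k$.

*Step 1: excitation of the visible directions.* For each integer $R$, there are $R_1,c>0$ such that, on $\{\|\phi_{t-1}\|^2\le2R\}$,
$$\mathbb E\big[\varphi(x_t)\varphi(x_t)^\top\mathbf 1\{\|x_t\|\le R_1\}\mid\mathcal F_{t-1}\big]\ge c\Pi. \tag{D.1}$$
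For affine feedback, $\varphi(x)=Q[x;1]$ for a matrix $Q$ with the same range as $\Pi$, so (D.1) follows from (A.2).

For noise with uniformly full support, choose points $x^i$ such that the vectors $\varphi(x^i)$ form a basis of that range. There are $c>0$ and small balls around the $x^i$ such that each unit vector $z$ in the range has $|z^\top\varphi|\ge c$ throughout one of the balls. Write $x_t=y+w_t$ with $y$ bounded, and cover the possible values of $y$ by finitely many smaller balls. This shows that $x_t$ enters each chosen ball with conditional probability bounded below, and (D.1) follows.

By (B.4), there is an integer $R$ such that $\|\phi_{t-1}\|^2\le2R$ for at least a quarter of the times in every late $\mathcal I_k$, not counting its first time. The truncated matrices in (D.1) are bounded and positive semidefinite, with range inside that of $\Pi$. By Azuma–Hoeffding and Borel–Cantelli, their centered sums over these blocks are $o(2^k)$, simultaneously for all integers $R$. Thus, for large $k$,
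$$2^{-k}\sum_{t\in\mathcal I_k}\varphi(x_t)\varphi(x_t)^\top\mathbf 1\{\|x_t\|\le R_1\}\ge c\Pi .$$

When $\|x_t\|\le R_1$, the regressor $\phi_t$ is bounded and $\|\phi_t-\varphi(x_t)\|\le Cd_k$. Use local strong monotonicity at these times and monotonicity at the others. For all $\theta,\theta'\in\Theta$, we obtain
$$H_k(\theta,\theta')\ge c\|\Pi(\theta-\theta')\|^2-C\|\theta-\theta'\|^2d_k^2. \tag{D.2}$$

*Step 2: all late epochs are certified.* Consider (9) in epoch $k+1$. By (D.2), (B.5) and $r\to0$,
$$\sup_{\theta\in\mathcal C}\|\Pi(\theta-\check\theta)\|^2\le C(\sqrt r\,\varepsilon_{k+1}+r^2d_k^2)=o(\varepsilon_{k+1}).$$
The set $\mathcal C$ contains both $\theta^*$ and $\check\theta$, and its diameter tends to zero. By (11) and the triangle inequality, $\sup_{\theta\in\mathcal C}d(\theta,\check\theta)^2=o(\varepsilon_{k+1})$. The epoch is therefore certified.

The number of probing steps up to epoch $K$ is consequently $O(1)+\sum_{2^i\le K}2^i=O(K)$.

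*Step 3: summing the policy errors.* The visible–invisible splitting and the recursion in this step have counterparts for linear systems in Liu (2026a,b). Define
$$\xi_k=2^{-k}\big(\|S_k\|^2+d_k^{-2}\|(I-\Pi)S_k\|^2\big),$$
with $0/0=0$, and put $\xi_k=0$ for rejected epochs. On $\mathcal I_k$,
$$\omega(\phi_t)\|(I-\Pi)\phi_t\|\le\omega(\phi_t)\|e_t\|\le2d_k,$$
and $d_k$ is measurable at the start of the block. By (M1), the conditional $\gamma/2$-moments of $\xi_k$ are uniformly bounded. By (M2), $\sum_{k\le K}\xi_k=O(K)$ almost surely.

Let $\Delta=\check\theta-\theta^*$ in a late epoch $k+1$, so that $\|\Delta\|\le2r$. Then
$$2^{-k}\langle\Delta,S_k\rangle=2^{-k}\big(\langle\Pi\Delta,S_k\rangle+\langle\Delta,(I-\Pi)S_k\rangle\big)\le\sqrt{2^{-k}\xi_k}\,\big(\|\Pi\Delta\|+2rd_k\big).$$
Together with (7) and (D.2), this gives $\|\Pi\Delta\|^2\le C(2^{-k}\xi_k+r^2d_k^2)$. The epoch is certified and $r\to0$, so (11) yields, for large $k$,
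$$2^{k+1}d_{k+1}^2\le C\xi_k+\tfrac12\,2^kd_k^2 .$$
Summation gives $\sum_{k\le K}2^kd_k^2=O(K)$.

By (B.4), the total control error through epoch $K$ is $O(K)$. Since $K=O(\log t)$, we obtain $\mathcal R_t=O(\log t)$. Under Assumption 5, (C.1) gives (12). ∎

## E Proof of Theorem 5

Since $\|e_t\|\le\|u_t-u_t^*\|+L\|x_t-x_t^*\|$, we have $\mathcal R_t\le CtJ_t$. It suffices to treat $\mathcal R_t$.

Let $\mathbb P_\theta$ be the law of the *record*, consisting of the seed and the states, when the true parameter is $\theta$. The inputs are fixed functions of the record. By a countable covering, it is enough to work near one point $\theta_0$ of $\mathcal O_1$ or $\mathcal O_2$.

*Perturbations.* Choose $\bar x$ and $\Delta_0$ with $D\pi_{\theta_0}(\bar x)[\Delta_0]\ne0$.

- For $\mathcal O_1$, put $\Delta(\theta)=\Delta_0$.
- For $\mathcal O_2$, take $\Delta_0$ invisible at $\theta_0$, and put $\Delta(\theta)=(I-\Pi_\theta)\Delta_0$.

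In the second case, constancy of the rank gives, near $\theta_0$ and for suitable fixed points $x^i$,
$$\Pi_\theta=X_\theta(X_\theta^\top X_\theta)^{-1}X_\theta^\top,\qquad X_\theta=[\varphi_\theta(x^1),\dots,\varphi_\theta(x^l)]. \tag{E.1}$$
Thus $\Delta(\cdot)$ is continuously differentiable in both cases.

Put $\Psi_s(\theta)=\theta+s\Delta(\theta)$. By continuity of the derivatives, there are open balls $W\ni\theta_0$ and $U\ni\bar x$, and constants $s_0,c_1,c_2>0$, with the following properties for $0\le s\le s_0$. The map $\Psi_s$ is a diffeomorphism from $W$ onto a subset of $\Theta$, its Jacobian determinant is at least $1/2$, and
$$c_1s\le\|\pi_{\Psi_s(\theta)}(x)-\pi_\theta(x)\|\le c_2s,\qquad\theta\in W,\ x\in U. \tag{E.2}$$

Let $C_1=\beta^2/\lambda_{\min}(\Sigma)$, where $\beta$ is a Lipschitz constant of $f$.

**Lemma 5.** *Let $s_i\in[0,s_0]$ for $i$ in a countable set. Let $E_i(\theta)$, $\theta\in W$, be jointly measurable events determined by the record up to deterministic times $T_i$. Suppose that:*

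1. *on $E_i(\theta)$, $\ C_1s_i^2\sum_{t<T_i}\|\Delta(\theta)^\top\phi_t\|^2\le\iota_i$;*
2. *$E_i(\theta)\cap E_{i'}(\theta')=\emptyset$ whenever $i\ne i'$ and $\Psi_{s_i}(\theta)=\Psi_{s_{i'}}(\theta')$.*

*Then*
$$\sum_ie^{-\iota_i}\int_W\mathbb P_\theta(E_i(\theta))^2\,d\theta\le2\operatorname{vol}(\Theta).$$

**Proof.** Put $\vartheta=\Psi_{s_i}(\theta)$ and $\mu_t=\Sigma^{-1/2}[f(\theta^\top\phi_t)-f(\vartheta^\top\phi_t)]$. Up to time $T_i$, the density of $\mathbb P_\theta$ with respect to $\mathbb P_\vartheta$ is $\Lambda=e^{M-Q/2}$, where
$$M=\sum_{t<T_i}\mu_t^\top\Sigma^{-1/2}\big(x_{t+1}-f(\vartheta^\top\phi_t)\big),\qquad Q=\sum_{t<T_i}\|\mu_t\|^2 .$$
Successive Gaussian integration gives $\mathbb E_\vartheta e^{2M-2Q}=1$, and $Q\le\iota_i$ on $E_i(\theta)$. Since $\Lambda^2=e^{2M-2Q}e^Q$, the Cauchy–Schwarz inequality yields
$$\mathbb P_\theta(E_i(\theta))^2\le e^{\iota_i}\,\mathbb P_\vartheta(E_i(\theta)).$$

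For fixed $\vartheta$, the events $E_i(\Psi_{s_i}^{-1}(\vartheta))$, where defined, are disjoint. Their $\mathbb P_\vartheta$-probabilities therefore sum to at most one. Integrate over $\vartheta\in\Theta$ and change variables in each term. ∎

*Visits to $U$.* For an integer $R$, choose $p=p(R)>0$ such that $x_t\in U$ has conditional probability at least $4p$ whenever $\|\phi_{t-1}\|^2\le2R$, for all $\theta\in\Theta$. Let $\mathcal D_k=\{2^k,\dots,2^{k+1}-1\}$ and
$$V_k=\Big\{\sum_{t<2^{k+1}}\|\phi_t\|^2\le R2^k\Big\}\cap\Big\{\#\{t\in\mathcal D_k:x_t\in U\}\ge p2^k\Big\}.$$

The first condition implies $\|\phi_{t-1}\|^2\le2R$ for at least half the times in $\mathcal D_k$. By Azuma–Hoeffding and Borel–Cantelli, it almost surely implies the second for all large $k$.

If Assumption 4 holds and $\mathcal R_t=O(t)$, Lemma 4 with $a_\tau=\|e_\tau\|$ gives $\sum_{\tau\le t}\|\phi_\tau\|^2=O(t)$ almost surely. Thus, for some integer $R$, the event $V_k$ occurs for all large $k$.

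It remains to fix $R$ and exclude, for almost every $\theta\in W$, a smaller error order on the event that $V_k$ occurs for all large $k$.

*The bound on $\mathcal O_1$.* Fix an integer $K$, and put $\eta=pc_1^2/(5K^2)$ and
$$G_k(\theta)=V_k\cap\Big\{\sum_{t\in\mathcal D_k}\|u_t-\pi_\theta(x_t)\|^2\le\eta\Big\}.$$
For a fixed large $k$, apply Lemma 5 with $s_i=i2^{-k/2}/K$, $E_i=G_k$ and $T_i=2^{k+1}$, for $1\le i\le K$. Condition 1 holds with $\iota_i=C_1\|\Delta_0\|^2R$.

To check condition 2, suppose that $\Psi_{s_i}(\theta)=\Psi_{s_{i'}}(\theta')$ with $i>i'$. Then $\theta'=\Psi_{s_i-s_{i'}}(\theta)$. By (E.2), a record in $G_k(\theta)\cap G_k(\theta')$ would satisfy
$$5\eta=p2^k\cdot\frac{c_1^22^{-k}}{K^2}\le\sum_{t\in\mathcal D_k}\|\pi_\theta(x_t)-\pi_{\theta'}(x_t)\|^2\le4\eta,$$
which is impossible.

Lemma 5 and Cauchy–Schwarz now give $\int_W\mathbb P_\theta(G_k(\theta))\,d\theta\le C/\sqrt K$, with $C$ independent of $k$ and $K$.

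If $\mathcal R_t(\theta)=o(\log t)$ and $V_k$ occurs for all large $k$, then $G_k(\theta)$ occurs for a set of $k$ of density one. Apply Fatou's lemma to the Cesàro averages of the indicators. The probability of this event, integrated over $W$, is at most $C/\sqrt K$. Letting $K\to\infty$ proves the first bound.

*The bound on $\mathcal O_2$.* Put $a=17/(pc_1^2)$, and choose $\eta>0$ with $C_1a\eta^2\le1$. Fix $k_0\ge4$. For $k\ge k_0$, define
$$s_k^2=a\eta\varepsilon_k,\qquad E_k(\theta)=\bigcap_{i=k_0}^k\Big(V_i\cap\{\mathcal R_{2^{i+1}}(\theta)\le\eta2^i\varepsilon_i\}\Big).$$
Since $\varepsilon_{k+1}\le0.8\,\varepsilon_k$, there is an integer $q$ such that $c_2s_k\le c_1s_i/2$ whenever $k\ge i+q$. We apply Lemma 5 to the sufficiently large multiples $k$ of $q$, with $T_k=2^{k+1}$.

Invisibility gives $\Delta(\theta)^\top\phi_t=\Delta(\theta)^\top[0;u_t-\pi_\theta(x_t)]$. Rescale $\Delta_0$ at the outset so that $\|\Delta_0\|=1$, and hence $\|\Delta(\theta)\|\le1$. On $E_k(\theta)$, the quantity in condition 1 is then at most
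$$C_1s_k^2\,\eta2^k\varepsilon_k=C_1a\eta^2\log k\le\log k .$$

To check condition 2, let $i<k$ and $\Psi_{s_i}(\theta)=\Psi_{s_k}(\theta')$. By (E.2), for $x\in U$,
$$\|\pi_\theta(x)-\pi_{\theta'}(x)\|\ge c_1s_i-c_2s_k\ge c_1s_i/2 .$$
A record in $E_i(\theta)\cap E_k(\theta')$ would therefore satisfy
$$\tfrac{17}{4}\eta2^i\varepsilon_i=\tfrac14p2^ic_1^2s_i^2\le2\mathcal R_{2^{i+1}}(\theta)+2\mathcal R_{2^{i+1}}(\theta')\le4\eta2^i\varepsilon_i,$$
which is impossible.

Put $E_\infty(\theta)=\bigcap_kE_k(\theta)$. Lemma 5 gives
$$\sum_k\frac1k\int_W\mathbb P_\theta(E_\infty(\theta))^2\,d\theta<\infty,$$
where $k$ runs over the large multiples of $q$. The harmonic series diverges, so $\mathbb P_\theta(E_\infty(\theta))=0$ for almost every $\theta\in W$.

If $\mathcal R_t(\theta)=o(\sqrt{t\log\log t})$ and $V_k$ occurs for all large $k$, then $E_\infty(\theta)$ occurs for some $k_0$. A countable union over $k_0$ and $R$ completes the proof. ∎

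## F Proof of Corollary 1

A real analytic function on the connected set $\operatorname{int}\Theta$ is either identically zero or nonzero almost everywhere. In particular, $\mathcal O_1$ has full measure.

Let $l$ be the largest rank of $\Pi_\theta$ on $\operatorname{int}\Theta$. Choose $x^1,\dots,x^l$ so that the matrix $X_\theta$ in (E.1) has rank $l$ at some point, and put $\delta(\theta)=\det(X_\theta^\top X_\theta)$. The open set $\Omega=\{\delta\ne0\}$ has full measure, and (E.1) holds on it. By the adjugate formula, each function
$$\theta\mapsto\delta(\theta)\,D\pi_\theta(x)\big[(I-\Pi_\theta)\Delta\big]$$
extends analytically from $\Omega$ to $\operatorname{int}\Theta$.

If one of these functions is not identically zero, then $\mathcal O_2$ has full measure. Theorems 3 and 5, with Lemma 1, give the conclusion.

Otherwise, $\mathcal O_2\cap\Omega=\emptyset$. Fix $\theta^*\in\Omega$ and a closed ball of radius $\epsilon$ around it inside $\Omega$. For $\Delta$ invisible at $\theta^*$ with $\|\Delta\|\le\epsilon$, solve
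$$\dot\vartheta(s)=(I-\Pi_{\vartheta(s)})\Delta,\qquad\vartheta(0)=\theta^*,\qquad0\le s\le1 .$$
The speed is at most $\epsilon$, so the solution stays in the ball. Along it, $\pi_{\vartheta(s)}(x)$ has zero derivative for every $x$. Thus the feedback law is constant, and so is $\Pi_{\vartheta(s)}$. It follows that $\vartheta(1)=\theta^*+\Delta$ and $\pi_{\theta^*+\Delta}=\pi_{\theta^*}$.

For $\theta$ near $\theta^*$, take $\Delta=(I-\Pi_{\theta^*})(\theta-\theta^*)$. Then
$$d(\theta,\theta^*)=d(\theta,\theta^*+\Delta)\le L_1\|\Pi_{\theta^*}(\theta-\theta^*)\|,$$
so the controller is identifiable at $\theta^*$. Gaussian noise has uniformly full support, and Theorems 4 and 5, with Lemma 1, give the conclusion. ∎

## G Proof of Lemma 1

Case (i) holds with $\ell=1$.

In case (ii), take $x_0=0$, $w_1=x-F(0)$ and $w_t=0$ for $t>1$. This gives
$$\sum_{\tau\ge0}\|F^\tau(x)\|^q\le C(1+\|x\|^q)\quad\text{for all }x .$$
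Applying this bound at $F^\tau(x)$ yields $\|F^\ell(x)\|^q\le C(1+\|F^\tau(x)\|^q)$ for $\tau<\ell$. Averaging over $\tau$ gives
$$\|F^\ell(x)\|^q\le C+C^2(1+\|x\|^q)/\ell,$$
which suffices for large $\ell$.

In case (iii), fix a noise path on which Assumption 5 holds, and choose $\ell$ with $M_0\rho_0^\ell\le1/2$. Since $F$ is Lipschitz, $\|F^\ell(x)-\Phi_{0,\ell}(x)\|$ is bounded uniformly in $x$. Moreover, $\|\Phi_{0,\ell}(x)\|\le\|\Phi_{0,\ell}(0)\|+\|x\|/2$. Assumption 4 follows. ∎
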